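\documentclass[a4paper,reqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\prob}{\mathbf P}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bu}{\bs u}
\newcommand{\bv}{\bs v}
\newcommand{\bx}{\bs x}
\newcommand{\by}{\bs y}
\newcommand{\bxi}{\bs\xi}
\newcommand{\bstar}{\bs\beta^\star}
\newcommand{\bbar}{\bar{\bs\beta}}
\newcommand{\bEWA}{\widehat{\bs\beta}{}^{\rm EWA}}
\newcommand{\bfX}{\mathbf X}
\newcommand{\bfU}{\mathbf U}
\newcommand{\bfV}{\mathbf V}
\newcommand{\bfM}{\mathbf M}
\newcommand{\bfI}{\mathbf I}
\newcommand{\Bstar}{\mathbf B^\star}
\newcommand{\Bbar}{\bar{\mathbf B}}
\newcommand{\BEWA}{\widehat{\mathbf B}{}^{\rm EWA}}
\newcommand{\calP}{\mathcal P}
\newcommand{\calX}{\mathcal X}
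\newcommand{\mce}{\mathcal E}
\newcommand{\post}{\widehat\pi_n}
\newcommand{\dd}{\,{\rm d}}

\title{On the Oracle Inequality for the Exponentially Weighted Aggregate with the Laplace Prior:\\ a Proof by Homothety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sharp oracle inequality of Dalalyan, Grappin and Paris for the Exponentially Weighted
Aggregate (EWA) with the Laplace prior, with the same assumptions and the same constants. Moving a vector towards the
oracle multiplies its pseudo-posterior density by a factor that is exponential in its excess prediction loss. We
integrate this pointwise inequality. The potential is never differentiated and no integration by parts is needed. The
outcome is an exponential moment bound for the loss. Jensen's inequality turns it into the oracle inequality, and
Markov's inequality turns it into the pseudo-posterior concentration bound, whose original proof required the
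concentration of information for log-concave measures. The argument also covers the nuclear-norm prior.

\medskip\noindent
\textit{MSC:} Primary 62J05; secondary 62H12.\\
\textit{Keywords:} sparsity, exponential weights, Bayesian lasso, oracle inequality, trace regression.
\end{abstract}

\section{Introduction}

This note concerns prediction in the linear model
\begin{equation}\label{model}
\by=\bfX\bstar+\bxi,\qquad \bxi\sim\mathcal N(\mathbf 0_n,\sigma^2\bfI_n),
\end{equation}
in which the design $\bfX=(\bx^1,\ldots,\bx^p)\in\R^{n\times p}$ is deterministic and $\bstar\in\R^p$ is unknown.
A candidate $\bu\in\R^p$ is judged by its loss $\ell_n(\bu,\bstar)=\frac1n\|\bfX(\bu-\bstar)\|_2^2$. A tuning parameter
$\lambda>0$ and a temperature $\tau>0$ determine a potential and a pseudo-posterior probability density,
\begin{equation}\label{potential}
V_n(\bu)=\frac1{2n}\|\by-\bfX\bu\|_2^2+\lambda\|\bu\|_1,\qquad \post(\bu)\propto\exp\big(-V_n(\bu)/\tau\big).
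\end{equation}
The lasso is a mode of $\post$. The EWA with the Laplace prior is its mean,
\[
\bEWA=\int_{\R^p}\bu\,\post(\bu)\dd\bu .
\]

The choice $\tau=\sigma^2/n$ gives the Bayesian lasso \citep{Park}, whose posterior contracts at a sub-optimal rate
for sparse signals \citep{Castillo}. \citet{DGP} showed that lowering the temperature cures this defect. Their main
theorem says that $\bEWA$ obeys the sharp oracle inequality known for the lasso \citep{KLT,SZ,DHL,BDGP}, up to the
additive term $2p\tau$.

Their proof differentiates the nonsmooth function $V_n$ almost everywhere and establishes two integration by parts
identities, which lead to a bound on $\int V_n\post$. This bound is transferred to $\bEWA$ through two bias--variance
decompositions and an auxiliary functional $H(\tau)$. The lasso argument is then applied to $\bEWA$. A second proof,
resting on the concentration theorem of \citet{BMconc}, deals with a random draw from $\post$. Later, \citet{LFC}
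extended the oracle inequality to general losses and sublinear penalties, using Moreau--Yosida regularisation for a
key intermediate result. We know of no other proofs.

The proof given here uses the following fact in place of integration by parts: for any $\bbar\in\R^p$ and $t\in(0,1)$,
\begin{equation}\label{homothety}
\int_{\R^p}\post\big(t\bu+(1-t)\bbar\big)\dd\bu=t^{-p}.
\end{equation}
This is an affine change of variables and holds for every probability density. We apply the lasso argument to an
arbitrary point $\bu$, before any averaging, and obtain a lower bound on the integrand of \eqref{homothety} in terms of
$\ell_n(\bu,\bstar)$. The estimator enters only in the last line, through the convexity of the loss.

Homotheties are a classical tool. \citet[Section IV]{BMent} integrate the log-concavity inequality in this way to bound
the entropy of a log-concave density. In our notation their bound is $\int V_n\post\le\min V_n+p\tau$; see also
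\citet{Frad}. Shrinking towards a comparator also underlies the regret bounds of \citet{BK} and \citet{HAK} for
continuous exponential weights. Our contribution is to keep the exact curvature of the quadratic loss along the
homothety and to use it, point by point, to absorb the compatibility term. This is what gives the leading constant one.
The $\ell_1$ estimate \eqref{lasso} below and the bound on the noise are the standard ones from the lasso papers cited
above, and they also appear in \citet{DGP}. We include their proofs.

Section~\ref{sec:not} fixes the notation. The risk bound is stated in Section~\ref{sec:risk}, the concentration bound in
Section~\ref{sec:post} and their matrix versions in Section~\ref{sec:matrix}. Section~\ref{sec:concl} concludes and
Section~\ref{sec:proofs} contains the proofs. The whole proof of the main theorem is in Section~\ref{sec:main}.
Results of \citet{DGP} are numbered as in the arXiv version of November 2016.

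\section{Notation}\label{sec:not}

Let $[p]=\{1,\ldots,p\}$. For $J\subset[p]$, we write $|J|$ for its cardinality, $J^c$ for its complement and $\bu_J$ for
the restriction of $\bu$ to $J$. We abbreviate
\[
\|\bv\|_{\bfX}^2=\tfrac1n\|\bfX\bv\|_2^2,\qquad L(\bu)=\ell_n(\bu,\bstar)=\|\bu-\bstar\|_{\bfX}^2,\qquad
\int h\,\post=\int_{\R^p}h(\bu)\,\post(\bu)\dd\bu .
\]
All moments of $\post$ are finite, because $\post(\bu)$ is at most a constant times $e^{-\lambda\|\bu\|_1/\tau}$.
For $c>0$, the compatibility factor is
\[
\kappa_{J,c}=\inf_{\bv:\,\|\bv_{J^c}\|_1<c\|\bv_J\|_1}\frac{c^2|J|\,\|\bv\|_{\bfX}^2}{(c\|\bv_J\|_1-\|\bv_{J^c}\|_1)^2}.
\]
By convention $\kappa_{\varnothing,c}=+\infty$, and $|J|/\kappa_{J,c}=+\infty$ if $\kappa_{J,c}=0$. When
$\kappa_{J,c}>0$, we have
\begin{equation}\label{CF}
c\|\bv_J\|_1-\|\bv_{J^c}\|_1\le c\,(|J|/\kappa_{J,c})^{1/2}\|\bv\|_{\bfX}\qquad\text{for all }\bv\in\R^p .
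\end{equation}
This follows from the definition if the left-hand side is positive, and is trivial otherwise. Finally, for $\gamma>1$,
$\mce_\gamma$ is the event $\{\|\bfX^\top\bxi\|_\infty\le n\lambda/\gamma\}$.

\section{Risk bound for the EWA with the Laplace prior}\label{sec:risk}

The inequality between the outer members of \eqref{SOI} is Theorem~1 of \citet{DGP}. The middle member shows that the
same bound holds for the average loss of a draw from $\post$.

\begin{theorem}\label{thm:main}
In model \eqref{model}, let $\max_{j\in[p]}\|\bx^j\|_2^2\le n$, $\delta\in(0,1)$ and
$\lambda\ge2\sigma\big(\frac2n\log(p/\delta)\big)^{1/2}$. Then $\prob(\mce_2)\ge1-\delta$ and, on $\mce_2$, for every
$\tau>0$,
\begin{equation}\label{SOI}
\ell_n(\bEWA,\bstar)\le\int L\,\post\le\inf_{\substack{\bbar\in\R^p\\ J\subset[p]}}
\bigg\{\ell_n(\bbar,\bstar)+4\lambda\|\bbar_{J^c}\|_1+\frac{9\lambda^2|J|}{4\kappa_{J,3}}\bigg\}+2p\tau .
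\end{equation}
\end{theorem}

\citet{DGP} also give a refined deterministic form of their bound. It involves
\[
H(\tau)=p\tau-\int G\,\post+G(\bEWA),\qquad\text{where}\quad G(\bu)=\|\bu\|_{\bfX}^2+\lambda\|\bu\|_1 .
\]
This quantity plays no role in our proof of Theorem~\ref{thm:main}, but a few more lines recover the refinement.

\begin{prop}\label{prop:H}
For any design, any $\lambda,\tau>0$ and any $\gamma>1$, on $\mce_\gamma$ we have
\[
\ell_n(\bEWA,\bstar)\le\inf_{\substack{\bbar\in\R^p\\ J\subset[p]}}
\bigg\{\ell_n(\bbar,\bstar)+4\lambda\|\bbar_{J^c}\|_1+
\frac{\lambda^2(\gamma+1)^2|J|}{\gamma^2\kappa_{J,(\gamma+1)/(\gamma-1)}}\bigg\}+2H(\tau).
\]
\end{prop}

\section{Pseudo-posterior concentration}\label{sec:post}

The proof of Theorem~\ref{thm:main} bounds an exponential moment of the loss under $\post$. It therefore controls the
tail of the loss as well as its mean.

\begin{theorem}\label{thm:post}
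Under the assumptions of Theorem~\ref{thm:main}, on $\mce_2$ we have
\[
\post\bigg(\bu:\ \ell_n(\bu,\bstar)\le\inf_{\substack{\bbar\in\R^p\\ J\subset[p]}}
\bigg\{\ell_n(\bbar,\bstar)+4\lambda\|\bbar_{J^c}\|_1+\frac{9\lambda^2|J|}{2\kappa_{J,3}}\bigg\}+8p\tau\bigg)
\ge1-e^{-p}.
\]
\end{theorem}

Theorem~2 of \citet{DGP} gives the smaller lower bound $1-2e^{-\sqrt p/16}$ for the mass of the same set. An exponent
linear in $p$ could also be reached by inserting the optimal concentration inequality of \citet{FMW} into their proof.
Our argument needs no concentration theorem for log-concave measures.

\section{Oracle inequality in the matrix case}\label{sec:matrix}

\subsection{Notation and the nuclear-norm prior}

On $\R^{m_1\times m_2}$, let $\langle\cdot,\cdot\rangle$ be the trace scalar product, $\|\cdot\|_1$ the nuclear norm and
$\|\cdot\|$ the operator norm. In trace regression, one observes $y_i=\langle\bfX_i,\Bstar\rangle+\xi_i$ for $i\in[n]$,
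with deterministic matrices $\bfX_i$ and with $\bxi$ as in \eqref{model}. Put
\[
\|\bfU\|_{\calX}^2=\frac1n\sum_{i=1}^n\langle\bfX_i,\bfU\rangle^2,\qquad
v_\calX^2=\Big\|\frac1n\sum_{i=1}^n\bfX_i\bfX_i^\top\Big\|\vee\Big\|\frac1n\sum_{i=1}^n\bfX_i^\top\bfX_i\Big\|,
\]
and $\ell_n(\bfU,\Bstar)=\|\bfU-\Bstar\|_\calX^2$. The estimator $\BEWA$ is the mean of $\post\propto e^{-V_n/\tau}$,
where now $V_n(\bfU)=\frac1{2n}\sum_i(y_i-\langle\bfX_i,\bfU\rangle)^2+\lambda\|\bfU\|_1$.

Given a matrix $\Bbar$ and $J\subset[{\rm rank}(\Bbar)]$, let the columns of $\bfV_{1,J}$ and $\bfV_{2,J}$ be the left
and right singular vectors of $\Bbar$ indexed by $J$. Define
\[
\calP(\bfU)=(\bfI_{m_1}-\bfV_{1,J}\bfV_{1,J}^\top)\,\bfU\,(\bfI_{m_2}-\bfV_{2,J}\bfV_{2,J}^\top),\qquad
\calP^\bot(\bfU)=\bfU-\calP(\bfU),
\]
where the dependence on $(\Bbar,J)$ is left implicit, and
\[
\kappa_{\Bbar,J,c}=\inf_{\bfM:\,\|\calP(\bfM)\|_1<c\|\calP^\bot(\bfM)\|_1}
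\frac{c^2|J|\,\|\bfM\|_\calX^2}{\big(c\|\calP^\bot(\bfM)\|_1-\|\calP(\bfM)\|_1\big)^2}.
\]

\subsection{Oracle inequality and concentration}

\begin{theorem}\label{thm:matrix}
Let $\delta\in(0,1)$ and $\lambda\ge2\sigma v_\calX\big(\frac2n\log((m_1+m_2)/\delta)\big)^{1/2}$. For $C>0$, set
\[
R(C)=\inf_{\Bbar,\,J}\bigg\{\ell_n(\Bbar,\Bstar)+4\lambda\|\calP(\Bbar)\|_1+\frac{C\lambda^2|J|}{\kappa_{\Bbar,J,3}}\bigg\}.
\]
With probability at least $1-\delta$, we have both $\ell_n(\BEWA,\Bstar)\le R(9/4)+2m_1m_2\tau$ and
\[
\post\big(\bfU:\ \ell_n(\bfU,\Bstar)\le R(9/2)+8m_1m_2\tau\big)\ge1-e^{-m_1m_2}.
\]
\end{theorem}

\begin{rem}
The first claim is Theorem~3 of \citet{DGP}. The second corresponds to their Theorem~4, which is printed with the
constant $9/4$, whereas its proof establishes $9/2$, as in the vector case. We claim it only with $9/2$.
\end{rem}

\section{Conclusions}\label{sec:concl}

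The oracle inequality for the EWA requires only one ingredient beyond those needed for the lasso: the Jacobian $t^p$ of a
homothety. The term $2p\tau$ is the limit of $2\tau\log(t^{-p})/(1-t)$ as $t\uparrow1$. The integration by parts of
\citet{DGP} can be viewed as the derivative of \eqref{homothety} at $t=1$. Working with $t<1$ avoids the questions of
regularity raised by the nonsmooth penalty. It also retains the information on the tails, so that the risk bound and
the concentration bound are the cases $t\uparrow1$ and $t=1/2$ of a single inequality, \eqref{moment} below.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the oracle inequality of Theorem~\ref{thm:main}}\label{sec:main}

Each $\bxi^\top\bx^j$ is a centred Gaussian variable of variance at most $n\sigma^2$. The union bound and the inequality
$\prob(|Z|>z)\le e^{-z^2/2}$, valid for $Z\sim\mathcal N(0,1)$ and $z\ge0$, give
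$\prob(\mce_2^c)\le p\,e^{-n\lambda^2/(8\sigma^2)}\le\delta$. From now on we work on $\mce_2$.

Fix $\bbar\in\R^p$ and $J\subset[p]$ with $\kappa_{J,3}>0$, and put
\[
a=4\lambda\|\bbar_{J^c}\|_1,\qquad b=\tfrac32\lambda\,(|J|/\kappa_{J,3})^{1/2}.
\]
Expanding the square in \eqref{potential} shows that $2V_n=L+g$ up to an additive constant, where
$g(\bu)=2\lambda\|\bu\|_1-\frac2n\bxi^\top\bfX\bu$ is convex. Let $\bu\in\R^p$ and $\bv=\bu-\bbar$. The triangle
inequality, applied on $J$ and on $J^c$, yields
\begin{equation}\label{triangle}
\|\bbar\|_1-\|\bu\|_1\le2\|\bbar_{J^c}\|_1+\|\bv_J\|_1-\|\bv_{J^c}\|_1 .
\end{equation}
On $\mce_2$ we have $\frac2n\bxi^\top\bfX\bv\le\lambda\|\bv\|_1$. Hence, by \eqref{triangle} and \eqref{CF},
\begin{equation}\label{lasso}
g(\bbar)-g(\bu)\le a+\lambda\big(3\|\bv_J\|_1-\|\bv_{J^c}\|_1\big)\le a+2b\|\bv\|_{\bfX}.
\end{equation}

Now let $t\in(0,1)$ and $\bu_t=t\bu+(1-t)\bbar$. Since $L$ is quadratic and $g$ is convex,
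\[
L(\bu_t)=tL(\bu)+(1-t)L(\bbar)-t(1-t)\|\bv\|_{\bfX}^2,\qquad g(\bu_t)\le tg(\bu)+(1-t)g(\bbar).
\]
Using these relations, and then \eqref{lasso} with $2b\|\bv\|_{\bfX}\le t\|\bv\|_{\bfX}^2+b^2/t$, we get
\begin{align}
\frac{2}{1-t}\big(V_n(\bu)-V_n(\bu_t)\big)
&\ge L(\bu)-L(\bbar)+t\|\bv\|_{\bfX}^2+g(\bu)-g(\bbar)\label{gain1}\\
&\ge L(\bu)-L(\bbar)-a-b^2/t.\label{gain2}
\end{align}
As $e^{(V_n(\bu)-V_n(\bu_t))/\tau}\,\post(\bu)=\post(\bu_t)$, it follows that
\begin{equation}\label{moment}
\int_{\R^p}\exp\Big\{\frac{1-t}{2\tau}\Big(L(\bu)-L(\bbar)-a-\frac{b^2}{t}\Big)\Big\}\,\post(\bu)\dd\bu
\le\int_{\R^p}\post(\bu_t)\dd\bu=t^{-p}.
\end{equation}
Jensen's inequality, applied to $L$ and to the exponential, gives
\[
L(\bEWA)\le\int L\,\post\le L(\bbar)+a+\frac{b^2}{t}+2p\tau\,\frac{\log(1/t)}{1-t}.
\]
The right-hand side tends to $L(\bbar)+a+b^2+2p\tau$ as $t\uparrow1$. Taking the infimum over $(\bbar,J)$
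proves \eqref{SOI}.\qed

\subsection{Proof of the concentration bound of Theorem~\ref{thm:post}}

Take $t=1/2$ in \eqref{moment}. By Markov's inequality,
\[
\post\big(L>L(\bbar)+a+2b^2+8p\tau\big)\le2^pe^{-2p}\le e^{-p}.
\]
Choose a sequence of pairs $(\bbar,J)$ along which the thresholds $r_k$ in this display decrease to their infimum $r$.
The sets $\{L>r_k\}$ increase to $\{L>r\}$, so $\post(L>r)\le e^{-p}$.\qed

\subsection{Proof of Proposition~\ref{prop:H}}

Let $c=(\gamma+1)/(\gamma-1)$ and fix $(\bbar,J)$ with $\kappa_{J,c}>0$. We keep the notation of Section~\ref{sec:main},
except that now $b=\frac{\gamma+1}{\gamma}\lambda\,(|J|/\kappa_{J,c})^{1/2}$. On $\mce_\gamma$, inequalities
\eqref{triangle} and \eqref{CF} give
\[
g(\bbar)-g(\bu)\le a+\frac{2\lambda(\gamma-1)}{\gamma}\big(c\|\bv_J\|_1-\|\bv_{J^c}\|_1\big)\le a+2b\|\bv\|_{\bfX}.
\]
For $t\in(0,1]$, denote the right-hand side of \eqref{gain1} by $F_t(\bu)$. The last display implies
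$L\le L(\bbar)+a+b^2+F_1$ on $\R^p$, so it suffices to show that $F_1(\bEWA)\le2H(\tau)$.

Inequality \eqref{gain1} holds for any value of the noise. Together with \eqref{homothety}, it gives
$\int e^{(1-t)F_t/(2\tau)}\post\le t^{-p}$ for $t<1$. Apply Jensen's inequality and let $t\uparrow1$. Since
$\int F_t\,\post$ is affine in $t$, we obtain $\int F_1\post\le2p\tau$, which is the first claim of Proposition~2 of
\citet{DGP}. The function $F_1-2G$ is affine, so its mean under $\post$ equals its value at $\bEWA$. Therefore
\[
F_1(\bEWA)=\int F_1\post-2\int G\,\post+2G(\bEWA)\le2H(\tau),
\]
as required.\qed

\subsection{Proof of the results in the matrix case}

For the noise we use, like \citet{DGP}, Theorem~4.1.1 of \citet{Tropp}. It states that for independent standard Gaussian
variables $Z_i$ and any $z>0$,
\[
\prob\Big(\Big\|\sum_{i=1}^nZ_i\bfX_i\Big\|\ge z\Big)\le(m_1+m_2)\exp\big(-z^2/(2nv_\calX^2)\big).
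\]
With $z=n\lambda/(2\sigma)$, this shows that $\|\sum_i\xi_i\bfX_i\|\le n\lambda/2$ with probability at least $1-\delta$.
On this event, by duality of the operator and nuclear norms, every matrix $\bfM$ satisfies
\begin{equation}\label{noiseM}
\frac2n\sum_{i=1}^n\xi_i\langle\bfX_i,\bfM\rangle\le\lambda\|\bfM\|_1
\le\lambda\big(\|\calP^\bot(\bfM)\|_1+\|\calP(\bfM)\|_1\big).
\end{equation}

Fix $(\Bbar,J)$ with $\kappa_{\Bbar,J,3}>0$ and let $\bfM=\bfU-\Bbar$. The matrices $\calP^\bot(\Bbar)$ and $\calP(\bfM)$
have orthogonal column spaces and orthogonal row spaces, so the nuclear norm of their sum is the sum of their nuclear
norms. This sum of matrices equals $\bfU-\calP(\Bbar)-\calP^\bot(\bfM)$, whence
\[
\|\calP^\bot(\Bbar)\|_1+\|\calP(\bfM)\|_1\le\|\bfU\|_1+\|\calP(\Bbar)\|_1+\|\calP^\bot(\bfM)\|_1 .
\]
Since $\|\Bbar\|_1\le\|\calP^\bot(\Bbar)\|_1+\|\calP(\Bbar)\|_1$, we obtain the standard counterpart of \eqref{triangle},
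\begin{equation}\label{triangleM}
\|\Bbar\|_1-\|\bfU\|_1\le2\|\calP(\Bbar)\|_1+\|\calP^\bot(\bfM)\|_1-\|\calP(\bfM)\|_1 .
\end{equation}
Put $g(\bfU)=2\lambda\|\bfU\|_1-\frac2n\sum_i\xi_i\langle\bfX_i,\bfU\rangle$, $a=4\lambda\|\calP(\Bbar)\|_1$ and
$b=\frac32\lambda(|J|/\kappa_{\Bbar,J,3})^{1/2}$. Then \eqref{noiseM}, \eqref{triangleM} and the definition of
$\kappa_{\Bbar,J,3}$ give
\[
g(\Bbar)-g(\bfU)\le a+\lambda\big(3\|\calP^\bot(\bfM)\|_1-\|\calP(\bfM)\|_1\big)\le a+2b\|\bfM\|_\calX ,
\]
which is \eqref{lasso} in the matrix setting. The passage from \eqref{lasso} to \eqref{moment} used only the decomposition
$2V_n=L+g+{\rm const}$, the quadratic identity for $L$ and the convexity of $g$. These hold here with
$L=\|\cdot-\Bstar\|_\calX^2$, so \eqref{moment} holds with $p=m_1m_2$. Jensen's inequality with $t\uparrow1$ and Markov's
inequality with $t=1/2$ now give the two claims of Theorem~\ref{thm:matrix}, exactly as in the proofs of
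Theorems~\ref{thm:main} and~\ref{thm:post}.\qed

\end{document}
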